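\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\out}{\|\alpha^+\|_\infty}
\newcommand{\DFMOstrong}{\texttt{DFMOstrong}}
\newcommand{\DFMOlight}{\texttt{DFMOlight}}

\title{A short worst-case complexity analysis of linesearch-based derivative-free methods for multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity bounds of Liuzzi and Lucidi for the derivative-free algorithms \DFMOstrong\ and \DFMOlight. The main bound says that, with $n$ variables and $q$ objectives, the list kept by \DFMOstrong\ contains a point with criticality measure above $\eps$ in only $\mathcal O(n^q\eps^{-2q})$ iterations. Our proof adds up the volumes of disjoint cubes and sums one scalar inequality. It uses no merit function, serves both algorithms, and gives a constant no larger than the original one. The original proof takes two properties of the algorithm for granted, and we show by examples that the main bound is false without either of them. We therefore prove it in a form that always holds, and that is the original statement whenever the two properties do.
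\end{abstract}

\section{Introduction}

This paper deals with the unconstrained multi-objective problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x)=(f_1(x),\dots,f_q(x))^\top ,
\end{equation}
where the objectives are smooth but an algorithm can access only their values.

For a single objective, Vicente \cite{V} proved that direct search with sufficient decrease reaches a gradient of norm at most $\eps$ in $\mathcal O(\eps^{-2})$ iterations. Gratton, Royer, Vicente and Zhang \cite{GRVZ} based their analysis on the summability of the squared stepsizes. Linesearch methods with expansion were treated by Brilli, Kimiaei, Liuzzi and Lucidi \cite{BKLL}, through a merit function that combines the objective with the largest stepsize.

With several objectives, \emph{a posteriori} methods such as direct multisearch \cite{DMS} and DFMO \cite{LLR} update a whole list of non-dominated points. Cust\'odio, Diouane, Garmanjani and Riccietti \cite{CDGR} bounded the complexity of direct multisearch by following the hypervolume of this list. The same tool is applied to high-order methods in \cite{CDLL}. Liuzzi and Lucidi \cite{LL} combined the hypervolume with a merit function to analyze two linesearch methods, \DFMOstrong\ and \DFMOlight. Let $X_k$ be the set of list points of \DFMOstrong\ at iteration $k$, and $\Gamma(X_k)$ their largest criticality measure. The main result \cite[Proposition 5]{LL} is
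\begin{equation}\label{LLbound}
\bigl|\{k:\Gamma(X_k)>\eps\}\bigr|\le
\left\lfloor\frac{(\Phi_0+\overline{HI})\,(\hat c\,(\CC+1))^{2q}}{\tilde c}\,\eps^{-2q}\right\rfloor
=\mathcal O(n^q\eps^{-2q}),
\end{equation}
with constants that are recalled below. We know of no other proof of it.

\subsection{Contribution and structure of the paper}

We derive \eqref{LLbound}, the corresponding evaluation bound and the bounds for \DFMOlight\ from three facts about the exploration around a point.
\begin{enumerate}
\item Accepted points carry pairwise disjoint cubes in the objective space. This replaces the termination lemma and the results on hypervolume increase \cite[Lemma 2 and Propositions 1, 3, 7, 19]{LL}.
\item One scalar inequality relates the input and output stepsizes of any exploration. This replaces the merit functions and their free weight \cite[Propositions 4, 8]{LL}.
\item One integral, from the last accepted point to the next rejected one, bounds the criticality measure. This replaces the separate computations in \cite[Proposition 2]{LL}.
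\end{enumerate}
The cube attached to an accepted point comes from \cite[Lemma 3.1]{CDGR}, the idea of summing powers of the stepsizes from \cite{GRVZ}, and the criticality estimate from \cite{BKLL,LL}. Our contribution is the shorter route, together with the following correction.

The proof of \cite[Proposition 2]{LL} uses two properties that do not follow from its assumptions.
\begin{itemize}
\item[(P1)] When a list point is explored, it is not dominated by a point generated earlier in the same iteration and used in the acceptance test.
\item[(P2)] An exploration moves at most $\sqrt n$ times its largest stepsize away from its starting point.
\end{itemize}
Inequality \eqref{LLbound} is false if either property is dropped, so it cannot be proved exactly as printed. Our Proposition \ref{prop:main} assumes neither, and it gives \eqref{LLbound} whenever both hold. Property (P2) is automatic for coordinate directions, and (P1) becomes automatic after a change to one line of the algorithm.

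Section \ref{sec:not} fixes notation and assumptions. Section \ref{sec:strong} contains the whole proof for \DFMOstrong, Section \ref{sec:light} applies it to \DFMOlight, and Section \ref{sec:conc} collects the bounds. The two counterexamples are in the appendix, and no proof depends on them. We do not discuss the special selection rules of \cite[Section 5]{LL}.

\section{Notation and preliminary material}\label{sec:not}

The relations $\leqq$ and $<$ between vectors are componentwise, and $\one$ is the vector of ones. A point $z$ \emph{dominates} $x$ if $F(z)\leqq F(x)$ and $F(z)\ne F(x)$. The criticality measure of \cite{FS}, its version for a finite family $D$ of unit directions, and its maximum over a finite set $X$ are
\[
\mu(x)=-\min_{\|d\|\le1}\max_j\nabla f_j(x)^\top d,\qquad
\mu_D(x)=-\min_{d\in D}\max_j\nabla f_j(x)^\top d,\qquad
\Gamma(X)=\max_{x\in X}\mu(x),
\]
with $\Gamma(\emptyset)=0$. The algorithms start from a finite set $X_0$ of mutually non-dominated points. Iteration $k$ uses the unit columns of a matrix $D_k\in\R^{n\times r}$, where $r=\mathcal O(n)$. The assumptions of \cite{LL} are in force throughout.

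\begin{ass}\label{a1}
Each $\nabla f_j$ is Lipschitz continuous with constant $L_{\max}$.
\end{ass}

\begin{ass}\label{a2}
For some $x_0\in X_0$, the map $F$ is bounded on the set of points not dominated by $x_0$. Its componentwise infimum and supremum on this set are denoted by $f_{\min}$ and $f_{\max}$.
\end{ass}

\begin{ass}\label{a3}
There is $\CC>0$ such that $|\mu(x)-\mu_{D_k}(x)|\le\CC\mu_{D_k}(x)$ for every $k$ and every point $x$ explored at iteration $k$.
\end{ass}

Fix $s\ge\|f_{\max}-f_{\min}\|_\infty$, and let $V$ be the volume of
\[
W=\{w\in\R^q:\ f_{\min}\leqq w\leqq f_{\max}+s\one,\ \text{and no $z\in X_0$ has $F(z)\leqq w$}\}.
\]

\section{The algorithm \DFMOstrong}\label{sec:strong}

Fix parameters $\gamma,\delta,\theta,c\in(0,1)$. The algorithm keeps a finite set $L_k$ of pairs $(x,\tilde\alpha)$, where $\tilde\alpha\in\R^r$ is a vector of positive stepsizes. The set of points occurring in $L_k$ is $X_k$. Algorithm \ref{alg:exp} is the \texttt{Approximate Optimization} procedure of \cite{LL}, with the subsequent stepsize update included. It receives a pair $(x,\tilde\alpha)$, a comparison set $X\ni x$, a \emph{scale} $\Delta\ge\|\tilde\alpha\|_\infty$ and directions $D=(d^1,\dots,d^r)$.

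\begin{algorithm}[ht]
\caption{\texttt{Explore}$(x,\tilde\alpha,X,\Delta,D)$}\label{alg:exp}
\begin{algorithmic}[1]
\State $y^1\gets x$, $Y\gets X$
\For{$i=1,\dots,r$}
\State $\nu^i\gets\max\{\tilde\alpha^i,c\Delta\}$, $a^i\gets0$, $\beta\gets\nu^i$
\While{$F(y^i+\beta d^i)\not>F(z)-\gamma\beta^2\one$ for all $z\in Y$}
\State $Y\gets Y\cup\{y^i+\beta d^i\}$, $a^i\gets\beta$, $\beta\gets\beta/\delta$ \Comment{the step is \emph{accepted}}
\EndWhile
\State $y^{i+1}\gets y^i+a^id^i$
\EndFor
\State \textbf{if} $Y=X$ \textbf{then} $\alpha^+\gets\theta\nu$ (\emph{failure}) \textbf{else} $\alpha^+\gets\max\{\nu,a\}$ componentwise (\emph{success})
\State \textbf{return} $Y$ and the \emph{output} $\alpha^+$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\DFMOstrong}\label{alg:strong}
\begin{algorithmic}[1]
\State $\bar\Delta_0\gets\max\{\|\tilde\alpha\|_\infty:(x,\tilde\alpha)\in L_0\}$
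\For{$k=0,1,\dots$}
\State $\tilde L_k\gets L_k$
\ForAll{$(x,\tilde\alpha)\in L_k$, in any order}
\State $X\gets$ the set of points of $\tilde L_k$ \label{line:X}
\State $(Y,\alpha^+)\gets$ \texttt{Explore}$(x,\tilde\alpha,X,\bar\Delta_k,D_k)$
\State after a failure, replace $(x,\tilde\alpha)$ by $(x,\alpha^+)$ in $\tilde L_k$
\State after a success, add $(y,\alpha^+)$ to $\tilde L_k$ for all $y\in Y$
\EndFor
\State $\bar\Delta_{k+1}\gets\max\{\|\tilde\alpha\|_\infty:(x,\tilde\alpha)\in\tilde L_k\}$
\State $L_{k+1}\gets$ the pairs of $\tilde L_k$ whose points are non-dominated
\EndFor
\end{algorithmic}
\end{algorithm}

Two pieces of notation account for (P1) and (P2). First, let $X_k^\circ$ consist of the points $x\in X_k$ that are not dominated by a point of $X$ in any exploration from $x$ at iteration $k$. Property (P1) says that $X_k^\circ=X_k$. In any case, the points of $X_k\setminus X_k^\circ$ are discarded at the end of iteration $k$. All our proofs also cover the \emph{frozen} variant, in which line \ref{line:X} reads $X\gets X_k$, as in \cite{CDLL}. For this variant (P1) always holds.

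Second, let $\kappa$ be a constant such that $\|y^i-x\|\le\kappa\out$ for all $i$ in every exploration. One can always take $\kappa=r$. Property (P2) says that one can take $\kappa=\sqrt n$, which is true when the directions are distinct members of $\{\pm e_1,\dots,\pm e_n\}$.

\subsection{Preliminary results}

The first result bounds the accepted steps.

\begin{proposition}\label{prop:cubes}
Every exploration terminates. If at most one exploration is picked from each iteration, the steps $\beta$ accepted in the picked explorations satisfy $\sum\beta^{2q}\le V/\gamma^q$.
\end{proposition}

\begin{proof}
To a point $y$ accepted with step $\beta$ attach the open cube $Q_y=F(y)+(0,\gamma\beta^2)^q$. Let $z$ be a point of $X_0$, or a point accepted before $y$ in a picked exploration. A point leaves the list only when a point that stays dominates it. So $y$ was tested against $z$ or against a point dominating $z$, and
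\[
f_j(y)+\gamma\beta^2\le f_j(z)\quad\text{for some } j.
\]
Hence $Q_y$ misses the orthant $\{w:F(z)\leqq w\}$, which contains $Q_z$ if $z$ is an accepted point. For $z=x_0$ the inequality shows that $x_0$ does not dominate $y$. Thus $f_{\min}\leqq F(y)\leqq f_{\max}$ and $\gamma\beta^2\le s$, so every expansion stops. The cubes are therefore disjoint subsets of $W$, and their volumes $\gamma^q\beta^{2q}$ add up to at most $V$.
\end{proof}

Next we pass from accepted steps to outputs.

\begin{definition}
A \emph{chain} is a finite or infinite sequence of explorations from distinct iterations, whose scales $\Delta_m$ and outputs $\alpha_m^+$ satisfy $\Delta_0\le\bar\Delta_0$ and $\Delta_{m+1}\le\|\alpha_m^+\|_\infty$.
\end{definition}

\begin{proposition}\label{prop:chain}
Let $\omega=\min\{c^{2q},1-\theta^{2q}\}$. Every chain satisfies
\[
\sum_m\|\alpha^+_m\|_\infty^{2q}\le\Lambda:=\frac{\theta^{2q}}{1-\theta^{2q}}\,\bar\Delta_0^{2q}+\frac{V}{\gamma^q\omega}.
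\]
\end{proposition}

\begin{proof}
Let $b$ be the longest step accepted in an exploration, with $b=0$ for a failure. Then
\begin{equation}\label{contract}
\out^{2q}\le\theta^{2q}\Delta^{2q}+(1-\theta^{2q})\,b^{2q}/\omega .
\end{equation}
Indeed, a failure gives $\out\le\theta\Delta$. A success gives $\out\le\max\{\Delta,b\}$ and $b\ge c\Delta$, and by the choice of $\omega$ the right side of \eqref{contract} is then at least $\Delta^{2q}$ and at least $b^{2q}$. Now sum \eqref{contract} along the chain and use Proposition \ref{prop:cubes}. Every partial sum $S$ of the series satisfies $S\le\theta^{2q}(\bar\Delta_0^{2q}+S)+(1-\theta^{2q})V/(\gamma^q\omega)$, that is, $S\le\Lambda$.
\end{proof}

Finally, the output controls the criticality measure. The constants below are those of \cite{LL} when $\kappa=\sqrt n$:
\[
c_1=\frac{2(L_{\max}+\gamma)}{\delta(1-\delta)},\qquad
c_2=\frac{L_{\max}+2\gamma}{2\theta},\qquad
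\hat c=\max\{c_1+\kappa L_{\max},\,c_2\}.
\]

\begin{proposition}\label{prop:mu}
If no point of $X$ dominates $x$, the exploration from $x$ satisfies $\mu(x)\le\hat c\,(\CC+1)\out$. If it fails, $\hat c$ can be replaced by $c_2$.
\end{proposition}

\begin{proof}
Choose $i$ such that $\nabla f_j(x)^\top d^i\le-\mu_D(x)$ for all $j$. The search along $d^i$ ends with a step $\beta$ and a point $z\in Y$ such that $F(y^i+\beta d^i)>F(z)-\gamma\beta^2\one$. At that moment $y^i+a^id^i$ is the last point accepted in the exploration, or is $x$ if there is none. Either way $z$ does not dominate it, so $f_j(y^i+a^id^i)\le f_j(z)$ for some $j$. For this $j$,
\[
-\gamma\beta^2<\int_{a^i}^{\beta}\nabla f_j(y^i+td^i)^\top d^i\,dt
\le\int_{a^i}^{\beta}\bigl(-\mu_D(x)+L_{\max}(t+\|y^i-x\|)\bigr)\,dt ,
\]
and therefore
\begin{equation}\label{muD}
\mu_D(x)\le\frac{\gamma\beta^2}{\beta-a^i}+L_{\max}\frac{a^i+\beta}{2}+L_{\max}\|y^i-x\|.
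\end{equation}
A failure has $a^i=0$, $y^i=x$ and $\theta\beta\le\out$, so the right side is at most $c_2\out$. A success has $a^i\le\delta\beta\le\out$, so it is at most $(c_1+\kappa L_{\max})\out$. Assumption \ref{a3} gives $\mu(x)\le(\CC+1)\mu_D(x)$.
\end{proof}

\subsection{Worst-case complexity of \DFMOstrong}

We can now prove the main result.

\begin{proposition}\label{prop:main}
For every $\eps>0$, the set $K_\eps=\{k\ge0:\Gamma(X_k^\circ)>\eps\}$ satisfies
\[
|K_\eps|\le N_\eps:=\bigl\lfloor\Lambda\,(\hat c\,(\CC+1))^{2q}\,\eps^{-2q}\bigr\rfloor .
\]
In particular $\Gamma(X_k^\circ)\to0$, and the first index $j_\eps\notin K_\eps$ is at most $N_\eps$.
\end{proposition}

\begin{proof}
For $x\in X_k^\circ$, the pair $(x,\alpha^+)$ stored by the last exploration from $x$ at iteration $k$ remains in $\tilde L_k$. So Proposition \ref{prop:mu} gives
\begin{equation}\label{GammaDelta}
\Gamma(X_k^\circ)\le\hat c\,(\CC+1)\,\bar\Delta_{k+1}.
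\end{equation}
An old pair is kept only after a success, and then $\tilde\alpha\leqq\alpha^+$. Hence $\bar\Delta_{k+1}$ is at most the largest $\out$ of iteration $k$. The explorations attaining these largest values, one per iteration, thus form a chain, and Proposition \ref{prop:chain} gives $\sum_k\bar\Delta_{k+1}^{2q}\le\Lambda$. By \eqref{GammaDelta}, each $k\in K_\eps$ contributes more than $(\eps/(\hat c\,(\CC+1)))^{2q}$ to this sum.
\end{proof}

\begin{remark}\label{rem:const}
Under (P1) and (P2), Proposition \ref{prop:main} implies \eqref{LLbound}. Indeed, the remaining constants of \cite{LL} depend on a weight $\eta\in(0,\gamma^q)$ and are given by
\[
\Phi_0+\overline{HI}=\eta\bar\Delta_0^{2q}+V,\qquad
\tilde c=\min\Bigl\{\eta\frac{1-\theta^{2q}}{\theta^{2q}},\ \gamma^qc^{2q},\ \gamma^q-\eta\Bigr\}.
\]
The first entry of the minimum gives $\theta^{2q}/(1-\theta^{2q})\le\eta/\tilde c$. Averaging the first and third entries with weights $\theta^{2q}$ and $1-\theta^{2q}$ gives $\tilde c\le\gamma^q(1-\theta^{2q})$, so $\tilde c\le\gamma^q\omega$. Hence $\Lambda\le(\Phi_0+\overline{HI})/\tilde c$ for every $\eta$.
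\end{remark}

The same cubes count the function evaluations.

\begin{proposition}\label{prop:nf}
Let $L(\eps)=\max_{k\le j_\eps}|L_k|$ and $t=\eps/(\hat c\,(\CC+1))$. Iterations $1,\dots,j_\eps-1$ evaluate $F$ at most $(r+1)L(\eps)N_\eps$ times in total. If $t\le\bar\Delta_0$, this bound includes iteration $0$.
\end{proposition}

\begin{proof}
By \eqref{GammaDelta}, all these iterations have $\bar\Delta_k\ge t$, so their accepted steps are at least $ct$. Pick the most expensive exploration of each iteration. Each one rejects exactly $r$ points, which makes at most $rj_\eps\le rN_\eps$ in all. By Proposition \ref{prop:cubes} they accept at most $\lfloor V/(\gamma c^2t^2)^q\rfloor\le N_\eps$ points in all. An iteration has at most $L(\eps)$ explorations.
\end{proof}

Under (P1) and (P2) this is the $\mathcal O(n^{q+1}L(\eps)\eps^{-2q})$ bound of \cite[Proposition 6 and Table 1]{LL}. The cost of iteration $0$ does not depend on $\eps$. It has to be counted separately when $\bar\Delta_0<t$, because expanding a step from $\bar\Delta_0$ to $t$ takes arbitrarily many evaluations as $\bar\Delta_0\to0$.

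\begin{remark}\label{rem:n}
The power of $n$ can be improved. By H\"older's inequality, $\|y^i-x\|^{2q}\le\|D_k\|_2^{2q}\,r^{q-1}\sum_l(a^l)^{2q}$. Pick in each iteration an exploration from a point attaining $\Gamma(X_k^\circ)$. Sum the $2q$-th powers of the last term of \eqref{muD} by Proposition \ref{prop:cubes}, and treat the other two terms as before. This gives $|K_\eps|=\mathcal O(\sup_k\|D_k\|_2^{2q}\,r^{q-1}\eps^{-2q})$. The bound is $\mathcal O(n^{q-1}\eps^{-2q})$ for coordinate directions and $\mathcal O(n^{2q-1}\eps^{-2q})$ for arbitrary ones. Example \ref{ex2} attains the latter power of $n$ for $q=2$.
\end{remark}

\section{The algorithm \DFMOlight}\label{sec:light}

Iteration $k$ of \DFMOlight\ selects one pair $(x_k,\tilde\alpha_k)\in L_k$ by an arbitrary rule. It explores this pair with $X=X_k$ and $\Delta=\|\tilde\alpha_k\|_\infty$, and then updates and filters the list as in Algorithm \ref{alg:strong}. Propositions \ref{prop:cubes}--\ref{prop:mu} apply unchanged, and no point of $X_k$ dominates $x_k$. The following notion comes from \cite{LLR,CDGR}.

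\begin{definition}
Iterations $k_0<k_1<\cdots$ form a \emph{linked sequence} if the pair selected at $k_0$ belongs to $L_0$ and the pair selected at each $k_{m+1}$ was stored at iteration $k_m$.
\end{definition}

Let $k_\eps$ be the first $k$ such that $X_k$ contains a point with $\mu\le\eps$. Let $\ell(\eps)$ be the number of maximal linked sequences among the iterations before $k_\eps$. As in \cite{CDGR}, sequences that end early are counted. Let $\bar\Delta_0$ and $\underline\Delta_0$ be the largest and smallest value of $\|\tilde\alpha\|_\infty$ in $L_0$.

\begin{proposition}\label{prop:light}
Let $\eps>0$ and $t=\min\{\underline\Delta_0,\ \eps/(c_2(\CC+1))\}$.
\begin{itemize}
\item[(i)] A linked sequence contains at most $N_\eps$ iterations with $\mu(x_k)>\eps$.
\item[(ii)] The index $k_\eps$ is finite, and $k_\eps\le\ell(\eps)\lfloor\Lambda t^{-2q}\rfloor$.
\item[(iii)] The iterations before $k_\eps$ evaluate $F$ at most $rk_\eps+\lfloor V/(\gamma c^2t^2)^q\rfloor$ times.
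\end{itemize}
\end{proposition}

\begin{proof}
A linked sequence is a chain, so Propositions \ref{prop:chain} and \ref{prop:mu} give (i).

Before iteration $k_\eps$, every stored vector has $\infty$-norm at least $t$. This is true in $L_0$, a success never decreases stepsizes, and a failure has $\out>t$ by Proposition \ref{prop:mu}. So all accepted steps are at least $ct$, and Proposition \ref{prop:cubes} bounds their number by $V/(\gamma c^2t^2)^q$. This proves (iii). Once the successes are exhausted, each iteration shrinks one of finitely many norms by the factor $\theta$, so $k_\eps$ is finite. By Proposition \ref{prop:chain}, a linked sequence has at most $\Lambda t^{-2q}$ iterations before $k_\eps$. Every iteration lies on a linked sequence, which proves (ii).
\end{proof}

Under (P2), item (i) is the $\mathcal O(n^q\eps^{-2q})$ bound of \cite[Proposition 10]{LL}. Items (ii) and (iii) give the orders $\mathcal O(\ell(\eps)\eps^{-2q})$ and $\mathcal O(n\,\ell(\eps)\eps^{-2q})$ of \cite[Propositions 9 and 11]{LL}, for arbitrary directions. The term $\underline\Delta_0$ is absent from the explicit bounds there. It accounts for the successes that precede the first failure, and it plays no role once $\eps\le c_2(\CC+1)\underline\Delta_0$.

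\section{Conclusions}\label{sec:conc}

Both algorithms are governed by a single estimate: along any chain of explorations, the $2q$-th powers of the outputs add up to at most $\Lambda$. Table \ref{tab} lists the resulting orders when (P2) holds. For \DFMOstrong\ they refer to $X_k^\circ$, which is the whole list under (P1), and in particular for the frozen variant.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}\hline
Algorithm & iterations above $\eps$ & iterations to reach $\eps$ & evaluations\\\hline
\DFMOstrong & $n^q\eps^{-2q}$ & $n^q\eps^{-2q}$ & $n^{q+1}L(\eps)\eps^{-2q}$\\
\DFMOlight & $n^q\eps^{-2q}$ per linked sequence & $\ell(\eps)\eps^{-2q}$ & $n\,\ell(\eps)\eps^{-2q}$\\\hline
\end{tabular}
\caption{Orders of the worst-case bounds.}\label{tab}
\end{table}

\appendix
\section{Appendix: Two counterexamples}

Both examples concern Algorithm \ref{alg:strong} as written, which is the algorithm of \cite{LL}. In both, $F$ is given by formulas on balls with far-apart centers. We multiply each formula by a smooth radial cut-off of fixed profile, equal to $1$ on the ball and to $0$ beyond $3/2$ times its radius, and set $F=0$ elsewhere. Then $F$ and its first two derivatives are bounded uniformly in the parameter of the example. So Assumptions \ref{a1} and \ref{a2} hold with $L_{\max}$, $s$ and $V$ uniformly bounded. We shall see that $\mu=\mu_{D_k}$ at all list points, so Assumption \ref{a3} holds with any $\CC$.

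\begin{example}[Inequality \eqref{LLbound} fails without (P1)]\label{ex1}
Let $n=q=3$, $r=2$, $\delta=1/2$ and $h=1/m$, where $m\ge4$ is an integer. Take four centers $z_0,x_0,w^1,w^2$. For $\|u\|\le2$ put $\sigma=u_1+u_2$, $\tau=h+2(u_2-u_1)$ and
\begin{align*}
F(z_0+u)&=(-2\sigma,\ \tau,\ -\tau), & F(w^1+u)&=(-9,\ 3h,\ -9),\\
F(x_0+u)&=(-2\sigma-2h,\ -\tau,\ \tau)+\bigl(h-(1-\sigma)u_3\bigr)\one, & F(w^2+u)&=(-9,\ -9,\ 3h).
\end{align*}
Start from the centers with stepsizes $(h,h)$. Explore older points first, and $z_0$ before $x_0$. For $k<m$ let $D_k=(e_3,e_1)$ if $k$ is even and $D_k=(e_3,e_2)$ if $k$ is odd. For $k\ge m$ let $D_k=(e_3,-e_3)$. Thus (P2) holds. Let $z_k$ and $x_k$ be the translates of $z_0$ and $x_0$ by $h(\lceil k/2\rceil,\lfloor k/2\rfloor,0)$, so that
\[
F(z_k)=h\bigl(-2k,\ (-1)^k,\ -(-1)^k\bigr),\qquad F(x_k)=F(z_{k+1})+h\one .
\]

We claim that for $k\le m$ we have $\bar\Delta_k=h$ and $X_k=\{w^1,w^2,z_{k-1},z_k,x_k\}$, with $z_{-1}$ omitted, and that the last three points carry only the stepsizes $(h,h)$. Suppose that this holds for some $k<m$. The points $w^1,w^2$ reject every trial point with $\max\{f_2,f_3\}\ge3h$. They do not reject a step $h$ with $\max\{f_2,f_3\}\le2h$. So iteration $k$ runs as follows.
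\begin{itemize}
\item The explorations from $w^1$ and $w^2$ fail. So does the one from $z_{k-1}$, where $e_3$ leaves $F$ unchanged and the second direction leads to $|\tau|=3h$.
\item From $z_k$, the step along $e_3$ is rejected. The point $z_{k+1}$ is accepted, since it improves $f_1$ by at least $h$ over $z_{k-1}$, $z_k$ and $x_k$. The doubled step has $|\tau|=3h$ and is rejected.
\item From $x_k$, the descent step along $e_3$ is rejected because $F(z_{k+1})\leqq F(x_k+he_3)$. The point $x_{k+1}$ improves $f_1$ by a further $h$ and is accepted. The doubled step is rejected as before.
\end{itemize}
Now $z_{k+1}$ dominates $z_{k-1}$ and $x_k$, and the other five points are mutually non-dominated. This proves the claim. From iteration $m$ on, $F$ is constant along $\pm e_3$ near every list point, and all explorations fail.

At $x_k$ we have $(\nabla f_2+\nabla f_3)/2=-(1-kh)e_3$, and every objective has slope $-(1-kh)$ along $e_3$. Hence $\mu=\mu_{D_k}=1-kh$ there. In the same way $\mu=\mu_{D_k}=0$ at the other list points. So $\Gamma(X_k)>1/2$ for all $k<m/2$, whereas the right side of \eqref{LLbound} for $\eps=1/2$ stays bounded as $m\to\infty$.
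\end{example}

\begin{example}[Inequality \eqref{LLbound} fails without (P2)]\label{ex2}
Let $q=2$ and $\gamma=\delta=\theta=c=1/2$. Let $n$ be large and even, $r=n+1$ and $h=1/n$. Choose $n^2$ unit vectors $v_l\perp e_n$ with pairwise inner products below $1/4$. Normalized random sign vectors will do, since by Hoeffding's inequality a given pair fails with probability at most $e^{-(n-1)/32}$. Take centers $z^1,\dots,z^{n^2}$. For $\|u\|\le2n$ put $\sigma=v_l^\top u$ and
\[
F(z^l+u)=(lh^2-h\sigma,\ -lh^2)-\sin^2(\pi\sigma/2)\sin(u_n)\,\one .
\]
Start from the centers with all stepsizes equal to $h$. Divide the first $n^3$ iterations into phases $l=1,\dots,n^2$ of $n$ iterations each. In phase $l$ let $D_k=(e_n,v_l,\dots,v_l)$ for even $k$ and $D_k=(v_l,\dots,v_l,e_n)$ for odd $k$. After the last phase let all directions be $e_n$.

We claim that during phase $l$ we have $\bar\Delta_k=h$, all $\nu^i\in\{h/2,h\}$, and one list point in each ball. The point in ball $l$ advances by $v_l$ per iteration, and the others rest at $u_n=0$ with $\sigma\in\{0,n\}$. This follows by induction from four observations.
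\begin{itemize}
\item The direction $e_n$ is tried only where $\sigma$ is even, and there it leaves $F$ unchanged.
\item At a resting point, a step $\beta\ge h/2$ along $v_l$ leaves $f_2$ unchanged and lowers $f_1$ by less than $h\beta/4\le\gamma\beta^2$. It is rejected.
\item In ball $l$, a step $h/2$ or $h$ along $v_l$ gains at least $h^2/2$ in $f_1$ over the earlier points of that ball. It gains at least $h^2$ in some objective over each resting point, so it is accepted. The step $2h$ gains only $h^2<\gamma(2h)^2$ over the last accepted point and is rejected.
\item The moving point can carry several stepsize vectors only at the start of a phase, where $\sigma=0$. All explorations from it after the first one then fail.
\end{itemize}
After the last phase all explorations fail.

For odd $k<n^3$ the moving point has $\nabla f_2=-e_n$ and $\nabla f_1^\top e_n=-1$, so $\mu=\mu_{D_k}=1$. It is explored once, and it is non-dominated at that moment. All other list points, in all iterations, have $\nabla f_2=0$ and $\nabla f_1^\top e_n=0$, so $\mu=\mu_{D_k}=0$. Thus $\Gamma(X_k^\circ)=\Gamma(X_k)$ for all $k$, which is all that (P1) is needed for. Nevertheless $|K_{1/2}|=n^3/2$, whereas the right side of \eqref{LLbound} is $\mathcal O(n^2)$.
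\end{example}

\end{document}
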